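# Rotational Resampling for Data Shapley Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value of a datapoint is an average over retrainings on all subsets of the other data. General-purpose estimators need at least of order $M$ retrainings to resolve the values of $M$ datapoints. A resampling method is developed that avoids this factor $M$ under distributional assumptions. Randomly paired datapoints are rotated into each other, so that one gradient serves many pairs. The resulting bias is reduced by an analytic continuation, whose validity is proved for Gaussian data. One round of the method fits and differentiates the learner on at most $M$ rows in total.

For i.i.d. centered Gaussian data with any unknown nonsingular covariance, and for every locally Lipschitz learner, $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ rounds give each value with root-mean-square error $\varepsilon G$. Here $G$ is a root-mean-square sensitivity to one datapoint. The number of rounds depends on neither $M$ nor the dimension, whereas $\Omega(M)$ fits are necessary without derivatives.

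Two applications with $O(M)$ covariates and a validation loss as the score are proved. The first is Lasso in a Gaussian linear model with well-conditioned covariance, bounded signal strength, and fixed positive penalty and noise level. The second is ridge-penalized learning with a smooth convex loss on arbitrary i.i.d. sub-Gaussian data. In both, for fixed $\varepsilon$ and large $M$, polylogarithmically many rounds make the sum of all $M$ absolute errors at most $\varepsilon$ with probability $0.99$.

**Keywords:** resampling, Shapley value, data valuation, Lasso, analytic continuation

## 1 Introduction

Determining how much each observation contributes to a fitted model is a basic problem in data analysis. It arises in finding harmful records, explaining predictions, and paying the providers of data. The standard answers are resampling averages: the Data Shapley value (Ghorbani and Zou, 2019; Jia et al., 2019a), the Banzhaf value (Wang and Jia, 2023), and the subsampled influence (Feldman and Zhang, 2020). Each compares models trained on random subsets with and without the observation in question.

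The obstacle to using resampling averages is the repeated fitting. Building on Malzahn and Opper (2003), Obuchi and Kabashima (2019) approximated such averages for Lasso at about the cost of one fit. Their derivation uses the replica method, an unproved analytic continuation, and assumes weakly correlated covariates. Takahashi and Kabashima (2020) extended the approximation to correlated data and generalized linear models.

In data valuation the obstacle is much larger. A selection probability is of order one, so a fixed number of refits gives a fixed accuracy. A Shapley value is a share of order $1/M$, and $M$ of them are wanted. General-purpose estimators therefore use a number of refits at least proportional to $M$; the method of Musco and Witter (2025), for example, uses $O(M\log M)$.

Faster methods rely on special structure or modify the problem. Exact algorithms exist for nearest neighbors (Jia et al., 2019b; Lyu and Peng, 2026). Population versions of the value have been studied (Kwon et al., 2021; *Shapley Density*, 2026), as have values attached to one training trajectory (Wang et al., 2025). Other methods replace retraining by a local expansion (Koh and Liang, 2017; *SCALE*, 2026). This is delicate when the dimension is comparable to $M$, because each datapoint can then have leverage of order one.

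The aim of this study is to compute the Shapley values of the observed dataset, to any prescribed accuracy, without the factor $M$. The results are as follows.

- For i.i.d. centered Gaussian data and any locally Lipschitz learner, convex or not, a number of rounds independent of $M$ and of the dimension suffices. The error is measured against the learner's sensitivity to one datapoint (Theorem 3). Without derivatives, the same guarantee needs $\Omega(M)$ fits (Proposition 4).
- For Lasso in a noisy Gaussian linear model with $O(M)$ well-conditioned covariates, polylogarithmically many rounds give a small total error (Theorem 6). The covariance is unknown, no ridge term is added, and the covariates may outnumber the data.
- For smooth convex losses with a ridge penalty and $O(M)$ covariates, the same is true for arbitrary i.i.d. sub-Gaussian data (Theorem 8).

To our knowledge, no such guarantee was available for Lasso or logistic regression when the dimension is proportional to $M$.

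Several ingredients are classical. Integrating a gradient along a path goes back to Aumann and Shapley (1974); see also Sundararajan et al. (2017). Relaxing a random part of a set of binary variables is used in gradient estimation (Andriyash et al., 2018). The rotation is that of Maurey and Pisier (Pisier, 1986). Extrapolation in a resampling parameter underlies the multiscale bootstrap (Shimodaira, 2004). The new observation is that the resampling average is bounded and analytic in the fraction of rotated pairs, on a complex disc that depends on neither $M$ nor the learner.

Section 2 defines the targets and the algorithm. Section 3 proves the general error bound. Section 4 treats Lasso and non-Gaussian data, and Section 5 discusses the limitations.

## 2 Formulation for rotational resampling

Let $D=\{z_\mu\}_{\mu=1}^M$ be a dataset of vectors in $\mathbb R^d$, with $M\ge2$. A learner and its score are described by symmetric functions $U_m:(\mathbb R^d)^m\to\mathbb R$ for $0\le m\le M$. For an index set $S$, the number $U(S)=U_{|S|}((z_\mu)_{\mu\in S})$ is the score of the model trained on $S$.

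Following Obuchi and Kabashima (2019), $[\,\cdot\,]$ denotes the configurational average, taken over the resampling with $D$ fixed. The symbol $\mathbb E$ also averages over $D$.

### 2.1 General theory of resampling responses

For $1\le m<M$, the response to datapoint $\mu$ at size $m$ is
$$
\psi_\mu^m=\big[\,U(S\cup\mu)-U(S\cup\nu)\,\big].
$$
Here $\nu\ne\mu$ is uniform, and $S$ is a uniform set of $m-1$ indices other than $\mu,\nu$. Thus $\psi^m_\mu$ is the mean score of the $m$-subsets containing $\mu$ minus that of the $m$-subsets omitting it. Our target is
$$
\psi_\mu=\sum_{m=1}^{M-1}\omega_m\psi_\mu^m,\qquad \omega_m\ge0.
$$

The Shapley value $\phi_\mu$ is the mean increase in the score when $\mu$ joins its predecessors in a uniformly random ordering. The values sum to $U(D)-U(\emptyset)$. They also satisfy (Jia et al., 2019a)
$$
\phi_\mu-\phi_\nu=\frac1{M-1}\sum_{S\not\ni\mu,\nu}\binom{M-2}{|S|}^{-1}\{U(S\cup\mu)-U(S\cup\nu)\}.
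$$
Summing over $\nu$ gives
$$
\phi_\mu=\frac{U(D)-U(\emptyset)}M+\psi_\mu\qquad\text{for }\omega_m=\frac1M. \tag{1}
$$
Other weights give the other standard measures. A single unit weight gives the subsampled influence. The weights $\omega_m=\frac{M-1}{M}\binom{M-2}{m-1}2^{2-M}$ give the Banzhaf values minus their mean.

### 2.2 Rotated datasets and the algorithm

A *pass* at size $m$ and rate $\eta\in(0,1]$ is defined as follows, with $k=\min(m,M-m)$.

1. Permute the data at random. Cut them into $\lfloor M/(m+k)\rfloor$ blocks of $m+k$ datapoints and discard the remainder. In each block, group the first $2k$ datapoints into ordered pairs.
2. Declare each pair *active* independently with probability $\eta$. Draw its angle $\theta$ uniformly from $[0,\pi/2]$ if it is active, and uniformly from $\{0,\pi/2\}$ otherwise. Replace the pair $(\mu,\nu)$ by the single row $z(\theta)$, where
$$
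z(\theta)=z_\mu\sin\theta+z_\nu\cos\theta,\qquad \dot z(\theta)=z_\mu\cos\theta-z_\nu\sin\theta .
$$
3. Each block now has $m$ rows. Compute the gradient of $U_m$ on each block. For every active pair set
$$
Y_\mu=-Y_\nu=\frac{\pi}{2\eta q_m}\,\dot z(\theta)^\top\nabla_{z(\theta)}U_m,
$$
and set all other components of $Y$ to zero.

The factor $q_m$ is the probability that a given datapoint is paired:
$$
q_m=\frac{2k}{M}\Big\lfloor\frac M{m+k}\Big\rfloor\ge\frac{M-m}{2M}. \tag{2}
$$

Rotating one pair exchanges $\nu$ for $\mu$ exactly. The other active pairs disturb this exchange, so we extrapolate to $\eta=0$. For an integer $L\ge1$ and $\bar\eta\in(0,1/12]$, put
$$
\vartheta_j=\frac{(2j-1)\pi}{4L},\quad \eta_j=\bar\eta\sin^2\vartheta_j,\quad a_j=\frac{(-1)^{j-1}}{L}\cot\vartheta_j,\quad s_j=\frac{|a_j|}{\Lambda\sqrt{\eta_j}}
$$
for $1\le j\le L$, where $\Lambda$ makes $\sum_js_j=1$. Let $p$ be a probability distribution on $\{1,\dots,M-1\}$.

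A *round* draws $m\sim p$ and $j\sim s$ independently, performs a pass at $(m,\eta_j)$, and returns
$$
\Xi=\frac{\omega_ma_j}{p_ms_j}\,Y.
$$
The estimate $\hat\psi$ is the mean of $B$ independent rounds. Substituting it in (1) defines $\hat\phi$, at the price of one further fit. The components of $\hat\phi$ sum exactly to $U(D)-U(\emptyset)$.

A round fits and differentiates the learner on datasets having at most $M$ rows in total. It uses no knowledge of the data distribution.

## 3 Handling the rotated system

In this section the $z_\mu$ are i.i.d. from $P=\mathcal N(0,\Gamma)$, with $\Gamma$ positive definite. The functions $U_1,\dots,U_{M-1}$ are locally Lipschitz, and their sensitivities
$$
G_m^2=\mathbb E\,(\nabla_{z_1}U_m)^\top\Gamma\,(\nabla_{z_1}U_m)
$$
are finite.

### 3.1 Mean and variance of a pass

Condition on $\mu$ being paired. Let $\nu$ be its partner, and let $\mathcal S^\eta$ denote the other $m-1$ rows of its block after step 2. Define
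$$
\psi_\mu^m(\eta)=\big[\,g(z_\mu,z_\nu,\mathcal S^\eta)\,\big],\qquad g(z,z',\mathcal S)=U_m(z,\mathcal S)-U_m(z',\mathcal S).
$$
At $\eta=0$, the rows $\mathcal S^0$ are a uniform subset of the remaining data. Hence $\psi_\mu^m(0)=\psi^m_\mu$.

**Lemma 1.** *In a pass at $(m,\eta)$,*
$$
[Y_\mu]=\psi^m_\mu(\eta)\quad\text{a.s.},\qquad \mathbb EY_\mu^2=\frac{\pi^2G_m^2}{4\eta q_m}.
$$
*Moreover, $\|g\|_{L^2(P^{m+1})}\le\frac\pi2G_m$.*

*Proof.* Fix the permutation and the angles. The map $(z_\mu,z_\nu)\mapsto(z(\theta),\dot z(\theta))$ preserves $P\otimes P$. The rows of a block are therefore i.i.d. from $P$, and $\dot z(\theta)\sim P$ is independent of them.

By Rademacher's theorem, $U_m$ is almost surely differentiable at the block. Thus $\partial_\theta U_m=\dot z^\top\nabla_{z(\theta)}U_m$ and $\mathbb E(\partial_\theta U_m)^2=G_m^2$. Since $\mu$ belongs to an active pair with probability $\eta q_m$, the second moment follows.

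The score is Lipschitz along the arc, so
$$
\int_0^{\pi/2}\partial_\theta U_m\,d\theta=g(z_\mu,z_\nu,\mathcal S^\eta).
$$
Fubini's theorem gives the mean. If $\mu$ is the second member of its pair, the sign in step 3 compensates for the reversed arc. Jensen's inequality applied to the same integral bounds $\|g\|$. ∎

### 3.2 Analytic continuation in the rotation rate

The function $\psi^m_\mu(\eta)$ is a polynomial in $\eta$, so it is defined for complex $\eta$. Its degree can be of order $M$. Nevertheless, it is bounded on a fixed disc.

**Lemma 2.** *For every complex $\eta$ with $|\eta|\le1/6$, we have $\|\psi_\mu^m(\eta)\|_{L^2}\le\frac\pi2G_m$.*

*Proof.* Define $J_\theta:L^2(P)\to L^2(P\otimes P)$ by
$$
(J_\theta f)(z,z')=f(z\sin\theta+z'\cos\theta).
$$
This is an isometry that fixes constants and preserves means. Averaging over the angle of one pair applies the operator
$$
T_\eta=(1-\eta)T_0+\eta T_1,\qquad T_0=\frac{J_0+J_{\pi/2}}2,\qquad T_1=\frac2\pi\int_0^{\pi/2}J_\theta\,d\theta .
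$$

Let $f$ have mean zero. Independence of $z$ and $z'$ gives $\|T_0f\|=\|f\|/\sqrt2$, and $\|T_1f\|\le\|f\|$. Hence
$$
\|T_\eta f\|\le\Big(\frac{7}{6\sqrt2}+\frac16\Big)\|f\|\le\|f\|.
$$
Also $T_\eta1=1$, and $T_\eta f$ is orthogonal to the constants. It follows that $\|T_\eta\|\le1$ on all of $L^2(P)$.

For a fixed permutation, the average of $g$ over the angles of the other $k-1$ pairs is $(I\otimes T_\eta^{\otimes(k-1)})g$. The identity $I$ acts on $z_\mu$, $z_\nu$ and the unpaired rows. Operator norms multiply under Hilbert tensor products, so this function has norm at most $\|g\|$. Averaging over permutations preserves the bound, and Lemma 1 finishes the proof. ∎

The factor $1/\sqrt2$ comes from the resampling itself. It leaves room for complex $\eta$ without requiring any higher derivative of the learner.

### 3.3 Error of the algorithm

The $\eta_j$ are the Chebyshev nodes of $[0,\bar\eta]$. Evaluating their Lagrange polynomials at $0$ gives the weights $a_j$, and $\prod_j\eta_j=2(\bar\eta/4)^L$. Hermite's remainder formula reads
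$$
\psi^m_\mu-\sum_ja_j\psi^m_\mu(\eta_j)=\frac1{2\pi i}\oint_{|\zeta|=1/6}\frac{\psi^m_\mu(\zeta)}{\zeta}\prod_{j=1}^L\frac{-\eta_j}{\zeta-\eta_j}\,d\zeta .
$$
On the contour, $|\zeta-\eta_j|\ge1/12\ge\bar\eta$. By Lemma 2, the $L^2$ norm of the remainder is at most $\pi4^{-L}G_m$.

Define
$$
G^2=\sum_{m=1}^{M-1}\frac{M}{M-m}\,\frac{\omega_m^2G_m^2}{p_m},
$$
with $0/0=0$, and suppose it is finite. The Cauchy–Schwarz inequality gives $\sum_m\omega_mG_m\le G$. The bias of a round therefore satisfies
$$
\big\|[\Xi_\mu]-\psi_\mu\big\|_{L^2}\le\pi4^{-L}G. \tag{3}
$$

For the variance, the inequality $\sin t\tan t\ge t^2$ on $(0,\pi/2)$ gives
$$
\Lambda=\frac1{L\sqrt{\bar\eta}}\sum_j\frac{\cos\vartheta_j}{\sin^2\vartheta_j}\le\frac1{L\sqrt{\bar\eta}}\sum_j\vartheta_j^{-2}\le\frac{2L}{\sqrt{\bar\eta}}.
$$
Lemma 1 and (2) then yield
$$
\mathbb E\,\Xi_\mu^2=\frac{\pi^2\Lambda^2}4\sum_m\frac{\omega_m^2G_m^2}{p_mq_m}\le\frac{2\pi^2L^2}{\bar\eta}G^2. \tag{4}
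$$
The rounds are independent given $D$. The mean-square error is thus at most the square of (3) plus $B^{-1}$ times (4). This proves the main result.

**Theorem 3.** *Let the data be i.i.d. centered Gaussian with any positive definite covariance. Let $U_1,\dots,U_{M-1}$ be symmetric and locally Lipschitz, with finite sensitivities. With $\bar\eta=1/12$, every $\mu$ satisfies*
$$
\mathbb E(\hat\psi_\mu-\psi_\mu)^2\le\Big(\frac{240L^2}{B}+\frac{10}{16^{L}}\Big)G^2 .
$$
*In particular, for $0<\varepsilon<1$, the choices $L=\lceil\log_4(5/\varepsilon)\rceil$ and $B=\lceil400L^2/\varepsilon^2\rceil$ give root-mean-square error at most $\varepsilon G$.*

For Shapley values, the choice $p_m\propto(M-m)^{-1/2}$ gives $G\le2\max_mG_m$. Up to the logarithm, all $M$ values are thus obtained at the Monte Carlo rate for a single number.

The derivatives are indispensable.

**Proposition 4.** *Let $M$ be even, $m=M/2$, $\omega_m>0$, $p_m=1$, and $P=\mathcal N(0,I_M)$. For $v\in\mathbb R^M$, let $U_m$ be the sum of $v^\top z$ over its $m$ rows, and let the scores at all other sizes vanish. Consider a randomized procedure that sees $D$ and evaluates $U_m$ at $B$ adaptively chosen inputs. If its mean-square error for $\psi_\mu$ is at most $G^2/4$ for every $v$ and $\mu$, then $B\ge(M-2)/10$.*

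*Proof.* Here $G^2=2\omega_m^2\|v\|^2$ and $\psi=\omega_m\frac M{M-1}Zv$, where $Z$ is the data matrix with its mean row subtracted. Draw $v\sim\mathcal N(0,I/M)$. The assumed error, summed over $\mu$, is then at most $\omega_m^2M/2$.

Each evaluation reveals one linear functional of $v$. Its posterior covariance is therefore $\Pi/M$, where $\Pi$ is an orthogonal projection of corank at most $B$. The summed error is consequently at least
$$
\frac{\omega_m^2}M\,\mathbb E\big(\|Z\|_F^2-B\|Z\|_{\rm op}^2\big)\ge\omega_m^2(M-1-5B).
$$
We used the standard Gaussian bound $\mathbb E\|Z\|_{\rm op}^2\le4M+1$. Comparing the two estimates gives the claim. ∎

## 4 Applications

Now let $z_\mu=(x_\mu,y_\mu)\in\mathbb R^N\times\mathbb R$. The score is $U(S)=u(\hat\beta(S))$, where
$$
u(\beta)=-\frac1{M'}\sum_{l=1}^{M'}\rho\big(y'_l-x_l'^\top\beta\big)
$$
is minus the mean loss on a fixed validation set $(X',y')$. For a constant $K\ge1$, assume throughout that
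$$
N\le KM,\qquad M/K\le M'\le KM,\qquad \|X'\|_{\rm op}\le K,\qquad\|y'\|^2\le KM. \tag{5}
$$
For $K$ large enough, an independent validation sample from either model below satisfies the norm bounds with high probability. Positive constants $c,C$ depend only on $K$.

We use the Shapley weights and
$$
p_m=\frac1{Z_M\,m\sqrt{M-m}},\qquad Z_M=\sum_{m=1}^{M-1}\frac1{m\sqrt{M-m}}\le\frac{C\log M}{\sqrt M}. \tag{6}
$$
Errors are measured by $\sqrt M\|\hat\phi-\phi\|_2$. This bounds $\sum_\mu|\hat\phi_\mu-\phi_\mu|$, the total misallocation of a score of order one.

### 4.1 Application to Lasso with correlated covariates

Take $\rho(t)=t^2/2$. Let $\hat\beta(S)$ be the minimum-norm minimizer of
$$
\frac12\sum_{\mu\in S}(y_\mu-x_\mu^\top\beta)^2+\lambda\|\beta\|_1 .
$$
Assume that the rows are i.i.d., with
$$
\begin{gathered}
x_\mu\sim\mathcal N(0,\Sigma/M),\qquad y_\mu=x_\mu^\top\beta_0+\xi_\mu,\qquad \xi_\mu\sim\mathcal N(0,\sigma^2)\text{ independent of }x_\mu,\\
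K^{-1}I\preceq\Sigma\preceq KI,\qquad\|\beta_0\|^2\le KM,\qquad\sigma^2,\lambda\in[1/K,K].
\end{gathered}\tag{7}
$$
No sparsity is assumed. The covariance of $(\sqrt Mx_\mu,y_\mu)$ has its eigenvalues in $[c,C]$.

The accuracy sought is not achieved in general by an equal split. Differentiating the noise density gives
$$
M\,\mathbb E\,\psi_\mu\Big(\frac{\xi_\mu^2}{\sigma^2}-1\Big)=\sum_{m<M}\frac{\sigma\,\partial_\sigma\mathbb EU_m}{m}.
$$
Whenever this response of the learning curve to noise stays away from zero, $\|\psi_\mu\|_{L^2}$ is at least of order $1/M$.

For a dataset $(X,y)$ with $m$ rows, write $\beta$ for the fit and $A$ for its support. Put $r=y-X\beta$ and $v=X^\top r$. Then $v\in\lambda\partial\|\beta\|_1$ and $\|r\|\le\|y\|$. For a design with a density, the solution is almost surely unique and $X_A$ has full column rank (Tibshirani, 2013).

If $i\notin A$, then $r$ equals the residual $r^{(i)}$ obtained without column $X_i$. Given $y$ and the other columns,
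$$
X_i^\top r^{(i)}\text{ is Gaussian with variance at least }c\|r^{(i)}\|^2/M. \tag{8}
$$
In particular, $|v_i|<\lambda$ off $A$ almost surely, so the support and signs are locally constant. Differentiating $X_A^\top r=\lambda\,\mathrm{sgn}(\beta_A)$ shows that moving row $l$ with velocity $(\dot x,\dot y)$ changes the score at the rate
$$
r_l\,\dot x^\top h+(x_l^\top h)(\dot y-\dot x^\top\beta),\qquad h_A=(X_A^\top X_A)^{-1}\nabla_Au(\beta),\quad h_{A^c}=0.
$$
Each block thus needs one Lasso fit and one linear solve.

The Lasso solution need not be continuous in the design, so Theorem 3 does not apply directly. The next lemma isolates a set on which it is Lipschitz. Controlling the nearly active variables is an idea of Bayati and Montanari (2012), developed for general covariance by Celentano et al. (2023). We give a direct proof because all subsample sizes are needed. The distance $\varrho$ between two datasets is defined by
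$$
\varrho^2=M\|X-\tilde X\|_F^2+\|y-\tilde y\|^2 .
$$

**Lemma 5.** *Assume (5) and (7). For each $1\le m<M$ there is a set $\Omega_m$ of datasets, invariant under row permutations, with $\mathbb P(\Omega_m^c)\le Ce^{-cM^{1/3}}$. Any two datasets in $\Omega_m$ satisfy*
$$
\|\beta\|\le C\sqrt M,\qquad\|\beta-\tilde\beta\|\le C\sqrt{M/m}\;\varrho. \tag{9}
$$

*Proof.* We may take $M$ large. An event is called *typical* if it fails with probability at most $Ce^{-cm}$. Typically $\|X\|_{\rm op}\le C$ and $\|y\|^2\le Cm$.

*Comparison of two datasets.* Suppose that both satisfy these bounds and have fits of norm at most $C\sqrt M$. Put $\Delta=\beta-\tilde\beta$. Then
$$
v-\tilde v=X^\top(f-X\Delta)+(X-\tilde X)^\top\tilde r,\qquad f=y-\tilde y-(X-\tilde X)\tilde\beta,
$$
and $\|f\|\le C\varrho$. Monotonicity of the subdifferential gives $(v-\tilde v)^\top\Delta\ge0$, hence
$$
\|X\Delta\|^2\le C\varrho\big(\|X\Delta\|+\sqrt{m/M}\,\|\Delta\|\big).
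$$
This has two consequences. First,
$$
\|v-\tilde v\|^2\le C(\varrho^2+\varrho\sqrt m). \tag{10}
$$
Second, (9) holds as soon as
$$
\|X\Delta\|\ge c\sqrt{m/M}\,\|\Delta\|. \tag{11}
$$

*Sizes $m\le M^{1/3}$.* Outside an event of probability $Ce^{-cM^{1/3}}$, both $\|y\|^2$ and $M\max_i\|X_i\|^2$ are at most $CM^{1/3}$. Then $\|X^\top y\|_\infty\le CM^{-1/6}<\lambda$, so $\beta=0$.

*Sizes $M^{1/3}<m\le\tau_0M$.* Let $s=\lfloor c_1m/\log(eM/m)\rfloor$, with $c_1$ small. Apply the Gaussian singular value bounds to each of the at most $(eKM/s)^s$ supports. Typically,
$$
c\frac mM\|f\|^2\le\|Xf\|^2\le C\frac mM\|f\|^2\quad\text{for all $s$-sparse }f.
$$
If $A$ contained $\lfloor s/2\rfloor$ indices, summing $v_i^2=\lambda^2$ over them would give $\lambda^2\lfloor s/2\rfloor\le Cm^2/M$. This is impossible for a sufficiently small constant $\tau_0$, which we now fix.

Thus $|A|<s/2$, and $\|\beta\|^2\le C(M/m)\|X\beta\|^2\le CM$. For two such datasets $\Delta$ is $s$-sparse, which gives (11).

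*Sizes $m>\tau_0M$.* We establish five facts. The first three also hold at size $m-1$.

(i) *For fixed $b\in(0,1)$, typically every set of at most $(1-b)m$ columns has least singular value at least $c_b>0$.*

For a fixed unit vector $f$, we have $\mathbb P(\|Xf\|\le t)\le(Ct)^m$. On $\{\|X\|_{\rm op}\le C\}$, a $t$-net on each support bounds the failure probability by $2^N(3/t)^{(1-b)m}(Ct)^m$. This is at most $e^{-M}$ for a small $t$ depending on $b$.

(ii) *Typically $\|\beta\|\le C\sqrt M$.*

We have $\|\beta\|_1\le\|y\|^2/(2\lambda)\le CM$. The entries outside the largest $\lfloor m/2\rfloor$ therefore have squared norm at most $\|\beta\|_1^2/\lfloor m/2\rfloor\le CM$. The largest entries are then controlled by (i) with $b=1/2$ and by $\|X\beta\|\le2\|y\|$.

(iii) *Typically $\|r\|^2\ge cm$.*

If $|A|>m/2$, then $\lambda^2m/2\le\|v\|^2\le C\|r\|^2$. Otherwise, $\|r\|$ is at least the distance from $y$ to the span of some set of at most $m/2$ columns. Given $X$, each such distance is below $t\sqrt m$ with probability at most $(Ct)^{m/2}$. Take a union over the $2^N$ sets and choose $t$ small.

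(iv) *There is a constant $b>0$ such that $\mathbb E|A|\le(1-5b)m$.*

The residual is the projection of $y$ onto the convex set $\{r:\|X^\top r\|_\infty\le\lambda\}$. Hence $r_1$ is a nondecreasing 1-Lipschitz function of $\xi_1$. It vanishes at $\xi_*=x_1^\top(\beta^{-}-\beta_0)$, where $\beta^{-}$ is the fit without row 1.

By (iii) and exchangeability, $\mathbb Er_1^2\ge c$. By (ii) and $|r_1|\le\|y\|$, the event $\|\beta^-\|>C\sqrt M$ contributes $o(1)$ to this expectation. On its complement, $\xi_*$ is Gaussian with bounded variance given the other rows, and $|r_1|\le|\xi_1-\xi_*|$. Thus, for a large constant $R$,
$$
\mathbb E\,r_1^2\,1\{|\xi_1|,|\xi_*|\le R\}\ge c/2 .
$$
On this event, $r_1^2\le2R\int_{-R}^Rr_1'(\xi)\,d\xi$. The density of $\xi_1$ is bounded below on $[-R,R]$, so $\mathbb E\,\partial r_1/\partial y_1\ge c'>0$.

Finally, $\partial r/\partial y$ is almost surely the projection orthogonal to the columns $X_A$. Its trace is $m-|A|$, and (iv) follows by exchangeability.

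(v) *There is a constant $\gamma>0$ such that $E=\{i:|v_i|\ge(1-\gamma)\lambda\}$ satisfies $\mathbb E|E|\le(1-4b)m$.*

By (8) and (iii), $\mathbb P(i\in E\setminus A)\le C\gamma+Ce^{-cm}$. Sum over $i$ and use (iv).

Now let $\Omega^0$ be the typical event on which the norm bounds, (ii), and (i) with this $b$ hold. By Markov's inequality,
$$
\Omega^1=\Omega^0\cap\{|E|\le(1-3b)m\}
$$
has probability at least $b/2$. Let $\Omega_m$ consist of the points of $\Omega^0$ at distance less than $\delta\sqrt m$ from $\Omega^1$. For any fixed $\delta\in(0,1)$, Gaussian concentration makes $\Omega_m$ typical.

Take two points of $\Omega_m$. If $\varrho>\delta\sqrt m$, then (9) follows from (ii). Otherwise, both lie within $2\delta\sqrt m$ of one point of $\Omega^1$. By (10), each has at most $C\delta m/\gamma^2$ active indices outside that point's set $E$. Choose $\delta$ so that this is at most $bm$. The union of the two supports then has at most $(1-b)m$ elements, and (i) gives (11). ∎

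**Theorem 6.** *Assume (5) and (7). Run the algorithm for Lasso with (6) and $\bar\eta=1/12$. For every $\varepsilon>0$,*
$$
\mathbb P\big(\sqrt M\|\hat\phi-\phi\|_2>\varepsilon\big)\le\frac{C\log^2M}{\varepsilon^2}\Big(\frac{L^2}B+16^{-L}\Big)+C(B+\varepsilon^{-1})e^{-cM^{1/3}} .
$$

For fixed $\varepsilon$ and large $M$, the choices $L\asymp\log(\varepsilon^{-1}\log M)$ and $B\asymp\varepsilon^{-2}L^2\log^2M$, with suitable constants, make this less than $0.01$.

*Proof.* By (5) and Lemma 5, $U_m$ is bounded by $C$ and is $C/\sqrt m$-Lipschitz on $\Omega_m$. Its McShane extension, truncated at $\pm C$, is a symmetric function $\tilde U_m$ with the same bounds everywhere. Leave $U_0$ and $U_M$ unchanged.

By symmetry, the $m$ rows share the mean squared gradient equally. The sensitivities of $\tilde U$ therefore satisfy $G_m^2\le C/m^2$, and
$$
G^2\le CZ_M^2/M\le C(\log M)^2/M^2.
$$
Theorem 3 and Markov's inequality give the first term of the claimed bound for $\tilde U$, at accuracy $\varepsilon/2$.

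The gradients of $U_m$ and $\tilde U_m$ agree almost everywhere on $\Omega_m$. The algorithm examines at most $BM$ blocks, each distributed as a genuine sample of its size. Its outputs for $U$ and $\tilde U$ thus coincide except with probability $CBe^{-cM^{1/3}}$.

Finally, the bound on $\|\beta\|_1$ gives $|U_m|\le C(1+\|y\|^4)$ everywhere. By Cauchy–Schwarz, $\mathbb E|U_m-\tilde U_m|\le Ce^{-cM^{1/3}}$. The exact Shapley values therefore satisfy $\mathbb E\sqrt M\|\phi-\tilde\phi\|_2\le Ce^{-cM^{1/3}}$, after adjusting the constants. Markov's inequality completes the proof. ∎

### 4.2 Non-Gaussian datasets

For non-Gaussian data, rotation changes the distribution of a row, and Lemma 2 is unavailable. Stability of the learner can take its place. Let $\hat\beta(S)$ minimize
$$
F(\beta)=\sum_{\mu\in S}\rho(y_\mu-x_\mu^\top\beta)+\frac\kappa2\|\beta\|^2 .
$$
Assume that the rows are i.i.d., that $\rho\in C^4$ is convex, and that
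$$
\begin{gathered}
|\rho'(0)|,\ \|\rho''\|_\infty,\ \|\rho'''\|_\infty,\ \|\rho''''\|_\infty\le K,\qquad\kappa\in[1/K,K],\\
\big\|e^\top(\sqrt Mx_\mu,y_\mu)\big\|_{L^q}\le K\sqrt q\quad\text{for all unit vectors }e\text{ and all }q\ge1.
\end{gathered}\tag{12}
$$
The covariates may be discrete, dependent, or clustered, and no model for $y$ is imposed. Logistic regression is included: take $y=0$, absorb the label into $x$, and put $\rho(t)=\log(1+e^t)$.

For a deterministic $b$, write $V\prec b$ if $\|V\|_{L^q}\le(Cq\log M)^Cb$ for every $q\ge1$. This relation is preserved by sums, by a fixed number of products, and by maxima of polynomially many terms.

Call a dataset *admissible* if it has at most $M$ independent rows, each satisfying the moment bound in (12) with $2K$. Given the permutation and angles, every block is admissible. Write $I(z;\mathcal S)$ for the increase in the score when the row $z$ is added to $\mathcal S$.

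The next proof uses the leave-one-out method of El Karoui (2018). Related second-order expansions appear in Louart (2026).

**Lemma 7.** *Assume (5) and (12).*

*(a) Given the permutation and angles, every pair satisfies $\partial_\theta U_m\prec1/M$.*

*(b) Let $\mathcal S\cup z$ be admissible, and obtain $\mathcal S^\circ$ by deleting $n$ specified rows from $\mathcal S$. Then*
$$
I(z;\mathcal S)-I(z;\mathcal S^\circ)\prec\frac1M\sqrt{\frac{n+1}M}.
$$

*Proof.* Multiply $u$ by $M$ throughout this proof. For an admissible $\mathcal S$, let $X$, $\beta$ and $r$ be its design, fit and residual. Put
$$
H=\nabla^2F(\beta),\qquad h=H^{-1}\nabla u(\beta),\qquad w=Xh.
$$
A net argument gives $\|X\|_{\rm op}\prec1$. Strong convexity then gives $\|\beta\|,\|h\|,\|w\|\prec\sqrt M$.

*Adding one row.* Add an independent row $z=(x,y)$, and mark the new quantities by $+$. Put $e=y-x^\top\beta$, $f=H^{-1}x$ and $\chi=x^\top f$. Let $t$ be the unique solution of $t=\rho'(e-t\chi)$, so that $|t|\le|\rho'(e)|$. Independence gives
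$$
\|x\|,\ e,\ t,\ x^\top h\prec1,\qquad\|Xf\|_\infty,\ \|X'f\|_\infty\prec M^{-1/2}.
$$

At $\beta+tf$, the linear term in the gradient of the new objective cancels. The remainder has norm at most
$$
Kt^2\|X\|_{\rm op}\|Xf\|_\infty\|Xf\|\prec M^{-1/2}.
$$
With $\Delta=\beta^+-\beta$, strong convexity therefore yields
$$
\|\Delta-tf\|,\ \|X\Delta\|_\infty,\ \|X'\Delta\|_\infty\prec M^{-1/2}. \tag{13}
$$

Next,
$$
H^+(h^+-h)=\nabla u(\beta^+)-\nabla u(\beta)-(H^+-H)h.
$$
The last term has norm at most $K\|X\|_{\rm op}\|X\Delta\|_\infty\|w\|+K\|x\||x^\top h|\prec1$. Hence $\|h^+-h\|\prec1$ and $x^\top h^+\prec1$. Regarding each row in turn as the added one shows that every admissible dataset satisfies
$$
\|w\|_\infty\prec1. \tag{14}
$$

If the added row moves with velocity $(\dot x,\dot y)$, implicit differentiation gives the rate of change of the score as
$$
\rho'(e-x^\top\Delta)\,\dot x^\top h^++\rho''(e-x^\top\Delta)\,(x^\top h^+)(\dot y-\dot x^\top\beta^+).
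$$
The velocity of a pair obeys the same moment bound and is independent of $(\beta,h)$. Since $\|\Delta\|,\|h^+-h\|\prec1$, every factor is $\prec1$. This proves (a).

*Expansion of the increment.* Expand $\nabla F(\beta^+)=x\rho'(e-x^\top\Delta)$ and multiply by $h^\top$:
$$
\nabla u(\beta)^\top\Delta=(x^\top h)\rho'(e-x^\top\Delta)+\frac12\sum_lw_l\rho'''(r_l)(x_l^\top\Delta)^2+O\Big(\sum_l|w_l||x_l^\top\Delta|^3\Big).
$$
Combine this with the second-order expansion of $u$. By (13) and (14),
$$
I(z;\mathcal S)-t\,x^\top h-\frac{t^2}2x^\top Qx\prec M^{-1/2}, \tag{15}
$$
where
$$
Q=H^{-1}\big\{\nabla^2u(\beta)+X^\top\mathrm{diag}\big(w_l\rho'''(r_l)\big)X\big\}H^{-1}.
$$

*Deleting $n$ rows.* The deleted rows are independent of $\beta^\circ$, so their residuals at $\beta^\circ$ are $\prec1$. Strong convexity gives $\|\beta-\beta^\circ\|\prec\sqrt n$.

Pad vectors belonging to $\mathcal S^\circ$ with zeros on the deleted rows. The curvature vectors $d_l=\rho''(r_l)$ then satisfy $\|d-d^\circ\|\prec\sqrt n$. Consequently, $\|H^{-1}-(H^\circ)^{-1}\|_F\prec\sqrt n$. The identity
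$$
H^\circ(h-h^\circ)=\nabla u(\beta)-\nabla u(\beta^\circ)-X^\top\mathrm{diag}(d-d^\circ)\,w
$$
and (14) give $\|h-h^\circ\|\prec\sqrt n$.

It follows that the vector $(w_l\rho'''(r_l))_l$ changes by $\prec\sqrt n$ in Euclidean norm. So does $\nabla^2u$ in Frobenius norm. All factors of $Q$ have operator norm $\prec1$, so $\|Q-Q^\circ\|_F\prec\sqrt n$.

For a fixed symmetric matrix $V$, the spectral decomposition and Minkowski's inequality give $\|x^\top Vx\|_{L^q}\le Cq\sqrt N\|V\|_F/M$. Conditioning on $\mathcal S$, we conclude that $e$, $x^\top h$, $\chi$ and $x^\top Qx$ each change by $\prec\sqrt{n/M}$. The same holds for $t$, since convexity gives
$$
|t-t^\circ|\le K|e-e^\circ|+K|t^\circ||\chi-\chi^\circ|.
$$
Applying (15) to both datasets proves (b). ∎

**Theorem 8.** *Let the rows be i.i.d., let $\rho$ be convex, and assume (5) and (12). Run the algorithm with (6), $L=1$ and $\bar\eta=1/(12\sqrt B)$. Then*
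$$
M\,\mathbb E\|\hat\phi-\phi\|_2^2\le C(\log M)^C\Big(\frac1{\sqrt B}+\frac1M\Big).
$$

*Proof.* There is one rate $\eta=\bar\eta/2$, with weight $a_1=1$. The identity $[Y_\mu]=\psi^m_\mu(\eta)$ still holds, because the score is smooth and its derivative along each arc is integrable by Lemma 7(a).

Couple $\mathcal S^\eta$ to $\mathcal S^0$ by moving every active angle to a random endpoint. Let $n$ be the number of these angles, so that $\mathbb En\le\eta M$. Deleting the corresponding rows from either dataset leaves the same $\mathcal S^\circ$. Since $g(z,z',\mathcal S)=I(z;\mathcal S)-I(z';\mathcal S)$, Lemma 7(b) and Jensen's inequality give
$$
\mathbb E\big(\psi^m_\mu(\eta)-\psi^m_\mu\big)^2\le\frac{C(\log M)^C}{M^2}\Big(\eta+\frac1M\Big).
$$
The same bound holds for the squared bias of a round, because $\sum_m\omega_m\le1$.

By Lemma 7(a), (2) and (6),
$$
\mathbb E\,\Xi_\mu^2\le\frac{C(\log M)^C}{M^2\eta}\sum_m\frac1{M(M-m)p_m}\le\frac{C(\log M)^C}{M^2\eta}.
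$$
Add the squared bias to $B^{-1}\mathbb E\,\Xi_\mu^2$, sum over $\mu$, and substitute $\eta=1/(24\sqrt B)$. ∎

## 5 Conclusion

A resampling method was developed that estimates all Data Shapley values from a small number of fits and their gradients. For centered Gaussian data, it applies to every locally Lipschitz learner of finite sensitivity. The number of rounds needed for a given error relative to that sensitivity is independent of the dataset size and the dimension. The reason is that the configurational average is bounded and analytic in the rotation rate on a fixed disc.

In proportional dimension, polylogarithmically many rounds were shown to give a small total error in two settings: Lasso with well-conditioned Gaussian covariates, and smooth convex ridge-penalized learning with sub-Gaussian data.

The results have limits. They are probabilistic in the data and give no guarantee for a worst-case dataset. For a very unstable learner, the sensitivity $G$ may greatly exceed the values being estimated. The constants were not optimized, and no numerical study was made. Non-smooth learners on non-Gaussian data remain open. Lemma 2 uses the rotation only through its invariance of the data distribution, which suggests looking for other distribution-preserving paths between datapoints.
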